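# The Price of Varying Curvature in Lightweight Geometric Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight optimizers rest on the hope that a loss can be minimized quickly if it is well conditioned at each point after a coordinatewise rescaling, even when the rescaling changes from point to point. We determine how far this is true. Consider strongly convex functions with condition number $Q$ whose Hessian is, at every point, within a factor $\kappa$ of some diagonal matrix. That matrix is unknown and may vary arbitrarily fast. For every fixed $\kappa>1$, we prove that the dimension-free oracle complexity is

$$
Q^{\frac12\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+o(1)} .
$$

The upper bound is attained by a deterministic first-order method with linear memory. It improves polynomially on Nesterov's $\sqrt Q$ for every $\kappa$. The lower bound holds even for randomized methods with unlimited memory and exact Hessians. Varying curvature therefore always has a polynomial cost, and second-order information does not lower the exponent.

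## 1 Introduction

The losses of physics-informed neural networks (PINNs) are badly conditioned [2], and second-order methods are expensive at scale. Optimizers such as Rprop, AdaGrad and Adam [3, 4, 5] instead adapt one scale per coordinate. An, Si, Ma and Yan [1] argue that the central difficulty is curvature that is both anisotropic and rapidly varying, and that cheap information gathered along the trajectory can stand in for second-order matrices. Their experiments support this view. Their convergence theorem, however, gives the usual rate for smooth problems. It measures neither the cost of varying curvature nor the benefit of adapting to it.

Global guarantees for diagonal adaptation usually compare a method with the best *fixed* preconditioner, whose condition number we denote by $\kappa_*$. Kunstner et al. [6] obtain a linear rate governed by $\sqrt d\,\kappa_*$ in dimension $d$. Later guarantees of this type appear in [7, 8], and local guarantees for diagonal secant updates appear in [9]. When curvature varies, this benchmark can be uninformative: even a separable function can have $\kappa_*=Q$. Following the local curvature is not safe either, as an example of Lafond, Vasilache and Bottou shows [10].

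We therefore assume only that a diagonal preconditioner with condition number $\kappa$ exists *at each point*. To our knowledge, the best published dimension-free bound under this assumption is the general $O(\sqrt Q\log(1/\varepsilon))$ bound of Nesterov [11]. Throughout, we write

$$
\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Our contributions are the following.

- Every method needs $\Omega(Q^{\gamma/2})$ queries, even if each query returns the exact Hessian and hence the best local preconditioner (Theorem 3.1). A polylogarithmic dependence on $Q$ is impossible even for $\kappa=1.01$.
- Convexity allows affine lower bounds to be combined by an arithmetic mean. We show that on this class they can be combined by a coordinatewise power mean of any order above $\gamma$ (Lemma 3.2).
- For every $\eta>0$, a deterministic first-order method with $O(d)$ memory needs only $O(Q^{\gamma/2+\eta}\log(1/\varepsilon))$ queries (Theorem 4.1). The optimal exponent is thus $1/6$ for $\kappa=4$ and $1/4$ for $\kappa=9$. The upper bound extends to weakly convex losses (Theorem 4.2).

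Section 2 defines the problem. Section 3 proves the lower bound, Section 3.1 proves the power-mean inequality, and Section 3.2 presents the method. Section 4 analyzes its convergence.

## 2 Problem Setting

Fix $\kappa>1$ and put $\theta=\kappa^{-1/2}$. A symmetric matrix $H$ is **$\kappa$-diagonal** if $D\preceq H\preceq\kappa D$ for some diagonal $D\succeq0$. These matrices form a convex cone. The property passes from $H$ to $P^\top HP$ whenever the columns of $P$ have disjoint supports.

**Assumption 2.1 (Smoothness and strong convexity).** The function $f:\mathbb R^d\to\mathbb R$ is $C^2$, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$. We write $Q=L/\mu$ and $f_*=f(x_*)=\min f$.

**Assumption 2.2 (Pointwise diagonal geometry).** The matrix $\nabla^2f(x)$ is $\kappa$-diagonal for every $x$.

Algorithms know $\mu$, $L$ and $\kappa$. A *first-order oracle* returns $f(x)$ and $\nabla f(x)$. A *local oracle* may return anything determined by the restriction of $f$ to arbitrarily small neighborhoods of $x$.

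Norms are Euclidean. Products, powers, absolute values, minima and inequalities of vectors are entrywise, with $0/0=0$. We write

$$
\mathcal D(x;v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle\ge0 .
$$

Under Assumption 2.2, the second difference along one segment controls those along all directions in a box.

**Lemma 2.1 (Secant comparison).** If $|v|\le\theta|u|$, then $f(x+v)+f(x-v)\le f(x+u)+f(x-u)$.

*Proof.* Every Hessian $H$ of $f$ satisfies $v^\top Hv\le\kappa v^\top Dv\le u^\top Du\le u^\top Hu$. Hence

$$
\partial_s\partial_t f\big(x-u+s(u+v)+t(u-v)\big)=u^\top Hu-v^\top Hv\ge0 .
$$

Integrate over $[0,1]^2$. ∎

## 3 Why Exact Local Curvature Is Not Enough

We use the scheme of revealing one direction per query [12, 13, 14]. The usual hard functions, and the random rotations that hide them, do not respect Assumption 2.2. We use a chain in which the smoothing scale of a coordinate grows as that coordinate moves, and we hide it among unused coordinates.

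**Theorem 3.1 (Lower bound).** There is a constant $C_\kappa$ such that the following holds for $d\ge C_\kappa Q^{5/2}$. Suppose a randomized algorithm makes

$$
T\le\frac1{16}\Big(\frac{Q}{\kappa+4}\Big)^{\gamma/2}-3
$$

queries to a local oracle. Then for some $f$ satisfying Assumptions 2.1 and 2.2, its output $x$ satisfies $f(x)-f_*>\frac12(f(0)-f_*)$ with probability at least $9/10$.

*Proof.* Put $s=\sqrt\kappa$, $m=\lfloor\frac14(Q/(\kappa+4))^{\gamma/2}\rfloor$ and $M=(4m)^{1/\gamma}$.

*The chain.* Let $\Lambda(\rho,t)=\rho_+^{s+1}t^{1-s}$. For $t\in(0,\infty)^m$ define

$$
g(t)=\min_{r\in\mathbb R}\Big\{-r+\sum_{j=1}^m\Lambda(r-4j,t_j)\Big\}\le0 .
$$

The minimizer is the unique solution of $\sum_j\Lambda_\rho(r-4j,t_j)=1$, and $\sum_j\Lambda_{\rho\rho}>0$ there. By the implicit function theorem, $g$ is $C^2$ and

$$
\nabla^2g=\operatorname{diag}(\Lambda_{tt})-\frac{vv^\top}{\sum_j\Lambda_{\rho\rho}},\qquad v_j=\Lambda_{\rho t}(r-4j,t_j).
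$$

Direct differentiation gives $\Lambda_{\rho t}^2=(1-1/\kappa)\Lambda_{\rho\rho}\Lambda_{tt}$. By Cauchy–Schwarz,

$$
\kappa^{-1}\operatorname{diag}(\Lambda_{tt})\preceq\nabla^2g\preceq\operatorname{diag}(\Lambda_{tt}),
$$

so $\nabla^2g$ is $\kappa$-diagonal. For $t\ge\mathbf 1$, the equation for $r$ gives

$$
\rho_j:=(r-4j)_+<t_j^{1-1/s}\le t_j. \tag{1}
$$

Consequently $\Lambda_{tt}=s(s-1)(\rho_j/t_j)^{s+1}\le\kappa$. Also $|\Lambda_t|\le\Lambda_\rho$, so $\sum_j|\partial_jg|\le1$.

*Extension to $\mathbb R^d$.* Let $\psi$ be the convolution of $\tau\mapsto\max(1,3+\tau)$ with a smooth even density that is supported in $[-1,1]$ and bounded by $1$. Then $\psi\ge1$, both $\psi'$ and $\psi''$ lie in $[0,1]$, and $\psi(\tau)\ge3+\tau$ with equality for $\tau\ge-1$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For distinct indices $\pi_1,\dots,\pi_m$, set

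$$
f(x)=\chi\Big(\frac{\|x\|}{R}\Big)\,g\big(\psi(x_{\pi_1}),\dots,\psi(x_{\pi_m})\big)+\sum_{i=1}^d\big(\psi(x_i)-3-x_i\big)+\frac{\|x\|^2}{M^2}.
$$

The factor $g(\psi(\cdot))$ is $1$-Lipschitz and is at most $8+\|x\|$ in absolute value. The Hessian of $f$ is therefore the sum of three matrices:

- the term containing $\nabla^2g$, which is $\kappa$-diagonal and has norm at most $\kappa$;
- the diagonal terms containing $\psi''$, which add up to entries in $[0,1]$ because $|\partial_jg|\le1$;
- $2M^{-2}I+\mathcal E$, where $\mathcal E$ collects the derivatives of $\chi$ and $\|\mathcal E\|=O(1/R)$.

Choose $R\ge M^2$ with $R=O_\kappa(M^2)$ so that $\|\mathcal E\|\le\frac{\kappa-1}{\kappa+1}M^{-2}$. Then $\nabla^2f$ is $\kappa$-diagonal, with spectrum in $[M^{-2},\kappa+4]$. Since $(\kappa+4)M^2\le Q$, a positive multiple of $f$ satisfies both assumptions.

Set $x_{\pi_j}=M$ for all $j$, set the other coordinates to zero, and take $r=4m$. Since $M^{s-1}=(4m)^{s+1}$, this gives $f_*\le-4m+m+m=-2m$. Also $f(0)\le0$.

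*Hiding the chain.* Let $f^{(j)}$ be defined like $f$, but with only the first $j$ terms in $g$. It depends only on $\pi_1,\dots,\pi_j$. Call $x$ *$j$-blind* if $x_{\pi_j}\le1$ or $\|x\|>2R$. In the first case, (1) gives $r<4j+4$ near $x$. In the second case, the cutoff vanishes near $x$. In both cases $f=f^{(j)}$ near $x$ and $f(x)\ge-4j-4$.

Draw $\pi$ uniformly and count the output as query $T+1$. Consider the run in which query $j$ is answered using $f^{(j)}$. Query $j$ then depends only on $\pi_1,\dots,\pi_{j-1}$ and the random seed. A point of norm at most $2R$ has at most $4R^2$ coordinates exceeding $1$. So query $j$ fails to be $j$-blind with probability at most $4R^2/(d-m)$.

For $d\ge C_\kappa Q^{5/2}$, all queries are blind with probability at least $9/10$. On this event the run coincides with the true run, and its output satisfies $f(x)\ge-4T-8>-m\ge f_*/2$. Hence $f(x)-f_*>-f_*/2\ge\frac12(f(0)-f_*)$. Some fixed $\pi$ achieves this probability. ∎

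### 3.1 Combining gradients by a power mean

The next lemma shows that the function $g$ above is extremal. Its proof uses Gaussian interpolation in the manner of Slepian and Kahane [15].

**Lemma 3.1 (Disjoint affine bounds).** Let $q\in(\gamma,1)$, and let $B$ be sufficiently large in terms of $\kappa$ and $q$. Suppose that $V\in C^2(\mathbb R^B)$, that $V(0)=0$, and that $-\nabla^2V$ is bounded and everywhere $\kappa$-diagonal. If $\alpha_j\ge0$ and

$$
V(t)\le1+\alpha_jt_j\qquad\text{for all }t\ge0\text{ and all }j,
$$

then $V(\mathbf 1)\le B+B^{-1/q}\sum_j\alpha_j$.

*Proof.* We first pass to the monotone envelope $\widehat V(t)=\max_{0\le t'\le t}V(t')\ge0$. For $t>0$, it is the increasing limit as $\epsilon\downarrow0$ of

$$
V_\epsilon(t)=\max_{0<t'<t}\Big\{V(t')-\epsilon\sum_j\Big(\frac1{t'_j}+\frac1{t_j-t'_j}\Big)\Big\}.
$$

The implicit function theorem shows that $V_\epsilon$ is $C^2$, with

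$$
H:=-\nabla^2V_\epsilon(t)=\big((-\nabla^2V(t')+D_1)^{-1}+D_2^{-1}\big)^{-1}.
$$

Here $t'$ is the maximizer, $D_1=\operatorname{diag}(2\epsilon/t'^3)$ and $D_2=\operatorname{diag}(2\epsilon/(t-t')^3)$. Inversion preserves the class of positive definite $\kappa$-diagonal matrices, so $H$ is $\kappa$-diagonal. In particular,

$$
\sum_jt_j^2H_{jj}\le\kappa\,t^\top Ht. \tag{2}
$$

One of $t'_j$ and $t_j-t'_j$ is at least $t_j/2$, so $H_{jj}=O(1+t_j^{-3})$. Thus $V_\epsilon$ and its first two derivatives grow at most polynomially in $t$ and $1/t$, which justifies the differentiation below.

Let $w_0,\dots,w_B$ be independent Brownian motions, and put $Y_j(\tau)=e^{w_j(\tau)-\tau/2}$. For $c,s>0$ and $0\le\tau\le s$, let $t_j(\tau)=c\,Y_0(\kappa(s-\tau))\,Y_j(\tau)$. By Itô's formula and (2),

$$
\frac d{d\tau}\mathbb E\,V_\epsilon(t(\tau))=\frac12\,\mathbb E\Big[\kappa\,t^\top Ht-\sum_jt_j^2H_{jj}\Big]\ge0 .
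$$

Let $\bar\alpha$ be the mean of the $\alpha_j$. The set $I=\{j:\alpha_j\le2\bar\alpha\}$ has at least $B/2$ elements. Letting $\epsilon\downarrow0$ gives

$$
\mathbb P\big(cY_0(\kappa s)\ge1\big)\,V(\mathbf 1)\le\mathbb E\,\widehat V(t(0))\le\mathbb E\,\widehat V(t(s))\le1+2\bar\alpha\,c\,\mathbb E\min_{j\in I}Y_j(s). \tag{3}
$$

Let $r$ be the level that a standard Gaussian exceeds with probability $1/B$, so that $r^2=(2+o(1))\log B$. Choose

$$
\sqrt s=\frac r{\sqrt\kappa-1},\qquad c=\exp\Big(\frac{\kappa s}2-r\sqrt{\kappa s}\Big).
$$

The probability in (3) then equals $1/B$.

For fixed $\epsilon'>0$, some $j\in I$ has $w_j(s)\le-(1-\epsilon')r\sqrt s$, except with probability $\exp(-B^{\Omega(1)})$. The exceptional event is negligible by Cauchy–Schwarz, since $\mathbb EY_j(s)^2=B^{O(1)}$. Therefore

$$
c\,\mathbb E\min_{j\in I}Y_j(s)\le\exp\Big(\frac{(\kappa-1)s}2-(\sqrt\kappa+1)r\sqrt s+o(r^2)\Big)=B^{-1/\gamma+o(1)} .
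$$

Multiplying (3) by $B$ proves the claim. ∎

The method records motion in the two directions of each coordinate separately. A **move** is a vector $y=(y^+,y^-)\in\mathbb R_+^{2d}$, and we write $\bar y=y^++y^-$. Each of the $d$ *coordinates* thus has two *entries*. Consider functions of the form

$$
U(y)=\Psi(0)-\Psi(y)+\langle b,y\rangle,\qquad\Psi(y)=\mathbb Ef(X+\alpha y^++\alpha'y^-), \tag{4}
$$

where the random vector $X$ and the random scalars $\alpha,\alpha'$ take finitely many values. For $E>0$, call $m\in\mathbb R_+^{2d}$ **$E$-valid** if $U(y)\le E+\langle m,y\rangle$ for all $y\ge0$. Validity is preserved by averaging and by increasing entries. Define the entrywise power mean

$$
M_q(m_1,\dots,m_J)=\Big(\frac1J\sum_jm_j^q\Big)^{1/q}.
$$

**Lemma 3.2 (Power-mean inequality).** Let $q\in(\gamma,1)$ and $K\ge1$. There are $B$ and $J_0$, depending only on $\kappa,q,K$, with the following property. If $J\ge J_0$ and $m_1,\dots,m_J$ are $E$-valid, then $J^{1/K}M_q(m_1,\dots,m_J)$ is $BJE$-valid.

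*Proof.* Take $B$ as in Lemma 3.1, with $\log_2B\ge2K/q$.

*Disjoint case.* Suppose that $c+r_1,\dots,c+r_B$ are $E$-valid, where the $r_j\ge0$ are supported on disjoint sets of coordinates. Extend these sets to a partition of the coordinates. Given $y\ge0$, let $y(t)$ be obtained by multiplying the entries in part $j$ by $t_j$. Lemma 3.1 applies to $V(t)=(U(y(t))-\langle c,y(t)\rangle)/E$, with $\alpha_j=\langle r_j,y\rangle/E$. It shows that $c+B^{-1/q}\sum_jr_j$ is $BE$-valid.

*General case.* Let $M$ be the power mean and $M_1$ the arithmetic mean of the $m_j$. Put

$$
x_s=(2^{s+1}B^{1+1/q})^{1/q}M,\qquad c_s=\sum_{i<s}x_i .
$$

We construct random vectors $r^s\ge0$ such that $c_s+r^s$ is always $B^sE$-valid and

$$
\mathbb E(r^s)^q\le2^sM^q,\qquad\mathbb Er^s\le(2B^{1-1/q})^sM_1. \tag{5}
$$

Let $r^0$ be a uniformly chosen $m_j$. Given $r^s$, take independent copies $\tilde r_1,\dots,\tilde r_B$ of $(r^s-x_s)_+$. Each $c_{s+1}+\tilde r_j$ is $B^sE$-valid. By Markov's inequality, a given copy is nonzero at a given coordinate with probability at most $B^{-1-1/q}$.

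Call a coordinate *crowded* if at least two copies are nonzero there. Let $r^{s+1}$ equal $\sum_j\tilde r_j$ on crowded coordinates and $B^{-1/q}\sum_j\tilde r_j$ elsewhere. Apply the disjoint case, taking $c$ to be $c_{s+1}$ plus the crowded part of $r^{s+1}$. This shows that $c_{s+1}+r^{s+1}$ is $B^{s+1}E$-valid. For $e\in\{q,1\}$, subadditivity and independence give

$$
\mathbb E(r^{s+1})^e\le B\big(B^{-1/q}+B^{-e/q}\big)\mathbb E(r^s)^e\le2B^{1-e/q}\,\mathbb E(r^s)^e,
$$

which proves (5).

Take $s=\lceil\log_BJ\rceil$ and use $M_1\le J^{1/q-1}M$. Then $c_s+\mathbb Er^s$ is $BJE$-valid and is at most $O_{B,q}(2^{s/q})M$. For large $J$ this is at most $J^{1/K}M$. ∎

If the $m_j$ have disjoint supports and norm $R$, their arithmetic mean has norm $J^{-1/2}R$, whereas their power mean has norm $J^{1/2-1/q}R$. The method is designed to produce vectors with nearly disjoint supports on every time scale.

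### 3.2 A multiscale optimization framework

Fix $q\in(\gamma,1)$ and an integer $K\ge4$. The method runs in *phases*, each with an energy unit $\delta>0$. Its parameters are

$$
J=\lceil Q^{q/(2K)}\rceil,\quad A=J^{\lceil4+2/q\rceil},\quad u_\ell=A^8J^\ell\delta,\quad\rho_\ell=\frac{u_\ell}J,\quad h_\ell=\frac{A\delta}{u_\ell},
$$

$$
R_\ell=2\sqrt{(K+4)L\delta}\;J^{\ell(1/2-1/q+2/K)} .
$$

The sequence $R_\ell$ is nonincreasing.

**Epochs.** A phase consists of nested *epochs* of levels $K,\dots,0$, with at most one open at each level. The open epoch of level $\ell$ has three fixed vectors in $\mathbb R_+^{2d}$: a box $\sigma_\ell$, a scale $S_\ell$ and a reward rate $\beta_\ell$. It also records its *travel* $p_\ell$, the sum of all moves made since it opened. We set $p_\ell=0$ when no epoch of level $\ell$ is open.

**Averaging along the travel.** Let $N=O(\log 2Q)$ be the least positive integer with $2^N\ge3Q(N+2)^2$. Let $\xi_1,\dots,\xi_K$ be independent, with $\mathbb P(\xi_\ell=j)\propto2^{-|j|}$ for integers $|j|\le N$. Put

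$$
\nu_\ell=\Big(\frac\theta{N+1}\Big)^{K+1-\ell},\qquad z_\ell=\nu_\ell\xi_\ell ,
$$

so that $\sum_\ell|z_\ell|\le1$. At the current iterate $x$, define

$$
X_\ell=x+\sum_{r>\ell}z_r\bar p_r,\qquad T_\ell y=y^+-y^-+\sum_{r>\ell}z_r\bar y,\qquad F_\ell=\mathbb Ef(X_\ell).
$$

Let $\omega$ be independent of these variables and uniform on $\frac2\theta\{-A^3,\dots,A^3\}$. Put $F=\mathbb Ef(X_0+\omega\bar\sigma_0)$ while an epoch of level $0$ is open, and $F=F_0$ otherwise. Jensen's inequality gives

$$
f(x)=F_K\le\dots\le F_0\le F .
$$

All these expectations are finite sums, and the method computes them exactly.

**Steps and rewards.** A *step* $v\ge0$ adds $v^+-v^-$ to $x$ and adds $v$ to every $p_\ell$. It therefore adds $T_\ell v$ to $X_\ell$. An account $W$ is credited with the resulting increase of $\sum_\ell\langle\beta_\ell,\min(p_\ell,3S_\ell)\rangle$. We write

$$
b_\ell=\sum_{r\ge\ell}\beta_r\,\mathbf 1[p_r\le S_r].
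$$

Finally, $W_\ell^\circ$ and $F_\ell^\circ$ denote the values of $W$ and $F$ just before the current epoch of level $\ell$ opened.

> **Algorithm 1 (One phase).** Set $W=0$ and run Epoch$(K,0,0,0)$.
>
> **Epoch$(0,\sigma_0,S_0,\beta_0)$.** On opening, add $\rho_0$ to $W$. Then repeat:
> 1. Define $G\in\mathbb R^{2d}$ by $\langle G,y\rangle=\mathbb E\langle\nabla f(X_0+\omega\bar\sigma_0),T_0y\rangle$. Set $n=(b_0-G)_+$.
> 2. If $\langle n,\sigma_0\rangle>2\delta$, take the *box step* $v=\sigma_0\mathbf 1[n>0]$.
> 3. Otherwise, if $\|n\|>R_0$, take the *gradient step* $v=2\delta n/(R_0\|n\|)$.
> 4. Otherwise, return $n$.
>
> **Epoch$(\ell,\sigma_\ell,S_\ell,\beta_\ell)$ for $\ell\ge1$.** Set $j=1$. While $j\le J$:
> 1. Set $a=R_{\ell-1}^{-1}\big(\frac1J\sum_{i<j}m_i^2\big)^{1/2}$ and
> $$\sigma'=\sigma_\ell+\min\Big(h_\ell p_\ell,\frac{A\delta}{R_{\ell-1}}a\Big),\quad S'=p_\ell+\sigma_\ell+\sqrt{\frac{\rho_{\ell-1}}L}\,a,\quad\beta'=\frac{\rho_{\ell-1}a^2}{S'}.$$
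> 2. Run the child Epoch$(\ell-1,\sigma',S',\beta')$.
> 3. If the child returns a vector $n_j$ with final travel $p'$, set $m_j=(n_j-\beta'\mathbf 1[p'\le S'])_+$ and increase $j$ by one.
>
> After the loop, return $J^{1/K}M_q(m_1,\dots,m_J)$.
>
> **Interruption.** After each step and each opening at level $0$, test whether some open level satisfies
> $$F_\ell^\circ-F_\ell+2(W-W_\ell^\circ)\ge u_\ell. \tag{6}$$
> If so, take the largest such $\ell$ and close all epochs of level at most $\ell$ without returning a vector. Keep $x$ and $W$. The parent continues, or the phase ends if $\ell=K$.

The method combines three mechanisms. First, averaging along the travel makes steps proportional to that travel safe, by Lemma 2.1. Second, the reward pushes entries that appeared in earlier returned vectors until they either meet resistance or acquire a large box. In both cases they largely disappear from later vectors. Third, the power mean turns this near-disjointness into a lower bound on $f$ with a small slope.

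The accumulator $a$ is of AdaGrad type [4], and the monotone multiplicative steps resemble those used for positive linear programs [16]. Only the running sums of $m_j^2$ and $m_j^q$ are needed, so the method stores $O(K)$ vectors.

## 4 Convergence Analysis

Assumptions 2.1 and 2.2 hold throughout the analysis of Algorithm 1. Implicit constants depend only on $\kappa,q,K$. We take $Q$ sufficiently large in terms of these, which can be arranged by increasing $L$. Then $N$ and $1/\nu_\ell$ are polylogarithmic in $J$, and $\sum_\ell h_\ell\le1$.

**Lemma 4.1 (Returned vectors are small).** If an epoch of level $\ell$ returns $n$, then

$$
\langle n,\sigma_\ell\rangle\le2J^{\ell/K}\delta\qquad\text{and}\qquad\|n\|\le R_\ell .
$$

In particular, $\|a\|\le1$ throughout the algorithm.

*Proof.* At level $0$ this is the stopping rule. Let $\ell\ge1$ and argue by induction. The first bound follows from $M_q\le M_1$, $m_j\le n_j$ and $\sigma_\ell\le\sigma'$.

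For the second bound, write $R=R_{\ell-1}$, $\rho=\rho_{\ell-1}$ and $h=h_\ell$. Put

$$
a^*=R^{-1}\Big(\frac1J\sum_{j\le J}m_j^2\Big)^{1/2},
$$

so that $\|a^*\|\le1$. For the $j$th returning child, let $a,p,\sigma',S',\beta'$ be the values at its opening, where $p=p_\ell$. Assign each positive entry $m_{j,i}$ to the first of the following five classes that applies.

*(i) $m_{j,i}\le\sqrt JR\,a_i^*/A$.* For each $j$,$$
\sum_{i\text{ in (i)}}m_{j,i}^2\le JR^2/A^2 .
$$

*(ii) $m_{j,i}>\sqrt JR\,a_i$.* Then $a_i^2$ at least doubles, and afterwards $a_i>a_i^*/A$. For each $i$, this happens $O(\log J)$ times.

In the remaining classes, $m_{j,i}\le\sqrt JR\,a_i$ and $a_i>a_i^*/A$.

*(iii) $hp_i\ge A\delta a_i/R$.* Then $\sigma_i'\ge A\delta a_i/R$. Since $\langle n_j,\sigma'\rangle\le2J\delta$,

$$
\sum_{i\text{ in (iii)}}m_{j,i}^2\le\sqrt JR\sum_{i\text{ in (iii)}}n_{j,i}a_i\le\frac{2J^{3/2}R^2}A .
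$$

*(iv) The child's travel in entry $i$ exceeds $S_i'$.* Then $p_i$ more than doubles. Beforehand it is less than $u_\ell a_i^*/R$, and afterwards it exceeds $\sqrt{\rho/L}\,a_i^*/A$. The ratio of these two bounds is $J^{O(1)}$. For each $i$, this happens $O(\log J)$ times.

*(v) All other entries.* The full reward rate was subtracted, so $n_{j,i}>\rho a_i^2/S_i'$. Since (iii) does not apply, $S_i'\le\sigma_i'/h+\sqrt{\rho/L}\,a_i$. Using $h\rho=A\delta/J^2$ and $R/\sqrt{L\rho}\le1/A$, we obtain

$$
\sum_{i\text{ in (v)}}m_{j,i}^2\le\frac{JR^2}\rho\sum_{i\text{ in (v)}}n_{j,i}S_i'\le JR^2\Big(\frac{2J\delta}{h\rho}+\frac R{\sqrt{L\rho}}\Big)\le\frac{3J^4R^2}A .
$$

Write $m_j=m_j'+m_j''$, where $m_j'$ contains classes (ii) and (iv). Each entry is nonzero in at most $D=O(\log J)$ of the $m_j'$, so

$$
M_q(m')\le(D/J)^{1/q}\sqrt JR\,a^* .
$$

The choice of $A$ gives $\|m_j''\|^2\le6J^4R^2/A\le J^{1-2/q}R^2$. Since $M_q(m)\le2^{1/q}(M_q(m')+M_1(m''))$,

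$$
\|n\|\le J^{1/K}\,2^{1/q}(D^{1/q}+1)\,J^{1/2-1/q}R\le R_\ell .\qquad∎
$$

**Lemma 4.2 (Stability of the averaging).** Let $\phi(r)=\mathcal D(x;rv)$ for some $x,v\in\mathbb R^d$. Then

$$
\mathbb E\max_{|r|\le2}\phi(\xi_1+r)\le10\,\mathbb E\phi(\xi_1).
$$

*Proof.* The maximum is at most $\phi(\xi_1+2)+\phi(\xi_1-2)$. Write $\mathbb P(\xi_1=j)=c2^{-|j|}$. In $\mathbb E\phi(\xi_1+2)$, the terms with $j\le N-2$ contribute at most $4\mathbb E\phi(\xi_1)$. The other two contribute at most

$$
3c2^{-N}(N+2)^2\frac{L\|v\|^2}2\le\frac{c\mu\|v\|^2}2\le\mathbb E\phi(\xi_1).
$$

The shift by $-2$ is treated in the same way. ∎

Call a moment of the run **regular** if (6) fails at every open level. Closing an epoch changes neither $W$ nor the values $F_\ell$ of the outer levels. Hence every step, opening and return starts from a regular moment.

**Lemma 4.3 (Descent).** The quantity $F-W$ never increases, and each step decreases it by at least $\delta$. At a regular moment, each open epoch of level $\ell$ has contained at most $u_\ell/\delta$ steps and satisfies

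$$
F_\ell^\circ-u_\ell\le F_\ell\le F\le F_\ell^\circ+u_\ell,\qquad F-F_\ell\le u_\ell. \tag{7}
$$

*Proof.* We use induction over the run. Suppose that the first assertion holds up to a regular moment. Let $\Delta=W-W_\ell^\circ\ge0$, and let $s$ be the number of steps so far in the epoch. Then

$$
F_\ell^\circ+2\Delta-u_\ell<F_\ell\le F\le F_\ell^\circ+\Delta-s\delta .
$$

This gives (7) and the bound on $s$. It remains to check the next operation.

*A bound in the box.* Suppose that an epoch of level $0$ is open or about to open. We claim that for $0<t\le A^4$, every random vector $e$ satisfies

$$
|e|\le t\bar\sigma_0\quad\Longrightarrow\quad\mathbb E\,\mathcal D(X_0;e)\le tA^2\delta. \tag{8}
$$

Since $\sigma_0\le\sum_{\ell\ge1}h_\ell p_\ell$, we can write $e=\sum_\ell\lambda_\ell e_\ell$ with $|e_\ell|\le\theta\nu_\ell\bar p_\ell$ and $\lambda_\ell=th_\ell/(\theta\nu_\ell)$. Here $\sum_\ell\lambda_\ell\le1$. Apply Lemma 2.1, and then Lemma 4.2 conditionally on the variables $\xi_r$ with $r\ne\ell$:

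$$
\begin{aligned}
\mathbb E\,\mathcal D(X_0;e_\ell)&\le\mathbb E\big[f(X_0+\nu_\ell\bar p_\ell)+f(X_0-\nu_\ell\bar p_\ell)-2f(X_0)\big]\\
&\le20\big(F_0-\mathbb Ef(X_0-z_\ell\bar p_\ell)\big)\le20(F-F_\ell)\le20u_\ell .
\end{aligned}
$$

By convexity, $\mathbb E\,\mathcal D(X_0;e)\le20\,tA\delta\sum_\ell(\theta\nu_\ell)^{-1}$, which proves (8).

*Openings and closings.* An opening at level $0$ raises $F$ by at most $A^6\delta\le\rho_0$, by (8), and raises $W$ by $\rho_0$. Other openings change neither quantity. Closings can only lower $F$.

*Box steps.* Put $c=2/\theta$ and $\varphi(r)=\mathbb E\,\mathcal D(X_0;rc\bar\sigma_0)$. Since $|T_0v|\le2\bar\sigma_0$, Lemma 2.1 bounds the change of $F$ by

$$
\langle G,v\rangle+\frac1{2A^3+1}\sum_{r=-A^3}^{A^3}\big(\varphi(r+1)+\varphi(r-1)-2\varphi(r)\big).
$$

The sum telescopes. By convexity and (8), it is at most $(\varphi(2A^3)+\varphi(-2A^3))/A^3\le4cA^2\delta$. So the change of $F$ is at most $\langle G,v\rangle+\delta$.

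For $\ell<K$ we have $v\le\sigma_0\le\sigma_\ell+p_\ell\le S_\ell+p_\ell$. Entries with $p_\ell\le S_\ell$ therefore remain at most $3S_\ell$, and $W$ rises by at least $\langle b_0,v\rangle$. Thus $F-W$ falls by at least $\langle n,\sigma_0\rangle-\delta\ge\delta$.

*Gradient steps.* Since $\|T_0v\|^2\le8\|v\|^2$, the change of $F$ is at most $\langle G,v\rangle+4L\|v\|^2$. The definitions give $\beta_\ell\le LS_\ell$, and hence

$$
\beta_\ell\min(v,2S_\ell)\ge\beta_\ell v-Lv^2 .
$$

So $W$ rises by at least $\langle b_0,v\rangle-KL\|v\|^2$. Thus $F-W$ falls by at least $\langle n,v\rangle-(K+4)L\|v\|^2\ge2\delta-\delta$. ∎

We next show that every returned vector certifies a global lower bound. Let $\epsilon$ be an independent uniform sign. Put $\zeta_0=0$ and $\zeta_\ell=z_\ell+\nu_\ell\epsilon$ for $\ell\ge1$. Then $|\zeta_\ell|\le\theta\nu_{\ell+1}$, where $\nu_{K+1}=1$.

**Lemma 4.4 (Returned vectors give lower bounds).** Suppose an epoch of level $\ell$ returns $n$. Using the values just before it closes, define

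$$
\Psi_\ell(y)=\mathbb Ef\big(X_\ell+T_\ell y+\zeta_\ell(\bar p_\ell+\bar y)\big).
$$

Then, for all $y\ge0$,

$$
\Psi_\ell(y)\ge F_\ell^\circ-A^3u_\ell+\langle b_\ell-n,y\rangle .
$$

*Proof.* We prove the bound by induction, with an error $E_\ell$ in place of $A^3u_\ell$.

At level $0$, put $e=\omega\bar\sigma_0$. Two applications of convexity give

$$
f(X_0+T_0y)\ge2f(X_0+e)-f(X_0+2e)+\langle\nabla f(X_0+e),T_0y\rangle .
$$

Taking expectations and using (8), we get $\Psi_0(y)\ge F_0-A^6\delta+\langle G,y\rangle$. Since $G\ge b_0-n$, inequality (7) allows $E_0=2u_0$.

Let $\ell\ge1$, and let $p$ be the final value of $p_\ell$. A superscript $(j)$ denotes a value at the return of the $j$th returning child. Put $y'=y+p-p_\ell^{(j)}\ge y$. Then

$$
X_{\ell-1}^{(j)}+T_{\ell-1}y'=X_\ell+T_\ell y+z_\ell(\bar p+\bar y),\qquad p_{\ell-1}^{(j)}+y'\le p+y .
$$

The variable $\zeta_{\ell-1}$ is symmetric, is independent of $z_\ell,\dots,z_K$, and is bounded by $\theta\nu_\ell$. Lemma 2.1 therefore gives $\Psi_\ell(y)\ge\Psi_{\ell-1}^{(j)}(y')$.

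The vector $b_\ell$ is nonnegative and nonincreasing during the epoch. The induction hypothesis, the definition of $m_j$ and (7) now yield

$$
\Psi_\ell(y)\ge F_\ell^\circ-u_\ell-E_{\ell-1}-\langle m_j,p\rangle+\langle b_\ell-m_j,y\rangle. \tag{9}
$$

To bound $\langle m_j,p\rangle$, consider a single step $v$ in the epoch. A box step is at most $\sigma_\ell$ plus a nonnegative vector of norm at most $KA\delta/R_{\ell-1}$. A gradient step has norm $2\delta/R_0$. By Lemma 4.1, $\langle m_j,v\rangle\le2J\delta+KA\delta\le A^2\delta$ in both cases. There are at most $u_\ell/\delta$ steps, so $\langle m_j,p\rangle\le A^2u_\ell$.

Jensen's inequality, Lemma 4.2 and (7) give

$$
F_\ell^\circ-u_\ell\le\Psi_\ell(0)\le F_\ell+10(F_{\ell-1}-F_\ell)\le F_\ell^\circ+11u_\ell .
$$

The function $U(y)=\Psi_\ell(0)-\Psi_\ell(y)+\langle b_\ell,y\rangle$ has the form (4). By (9), every $m_j$ is $(E_{\ell-1}+2A^2u_\ell)$-valid for it. Lemma 3.2 proves the bound with

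$$
E_\ell=BJ(E_{\ell-1}+2A^2u_\ell)+u_\ell .
$$

Since $u_\ell=Ju_{\ell-1}$, we have $E_\ell/u_\ell\le B\,E_{\ell-1}/u_{\ell-1}+3BJA^2$. Thus $E_\ell/u_\ell=O(JA^2)\le A^3$. ∎

We can now prove the main result.

**Theorem 4.1 (Optimal exponent).** For every $\kappa>1$ and $\eta>0$, there are a constant $C=C(\kappa,\eta)$ and a deterministic algorithm storing at most $C$ vectors of length $d$ with the following property. Let $f$ satisfy Assumptions 2.1 and 2.2 in any dimension, let $x_0\in\mathbb R^d$, and let $0<\varepsilon\le1/2$. The algorithm finds $x$ with $f(x)-f_*\le\varepsilon(f(x_0)-f_*)$ using at most

$$
C\,Q^{\frac12\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+\eta}\,\log\frac1\varepsilon
$$

first-order queries.

*Proof.* *Cost of a phase.* Each step and each opening at level $0$ raises $2W-F$ by at least $\delta$, and no operation lowers it. Up to any regular moment it has risen by less than $u_K$. So the phase terminates, after at most $A^8J^K+1$ steps.

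Let $N_\ell$ be the number of epochs of level $\ell<K$. If such an epoch is the outermost one closed by an interruption, then $2W-F$ rises by at least $u_\ell$ over its lifetime. There are at most $J^{K-\ell}$ epochs of this kind. Every parent has at most $J$ other children. With $N_K=1$, we obtain

$$
N_\ell\le J^{K-\ell}+JN_{\ell+1},\qquad\text{so}\qquad N_\ell\le(K+1)J^{K-\ell}.
$$

Each step or opening needs $O(A^3(2N+1)^K)\le A^4$ queries. A phase therefore costs at most $A^{13}J^K$ queries.

*Interrupted phases.* Since $\|a\|\le1$, an epoch of level $\ell<K$ contributes at most $4\rho_\ell$ to $W$ through its own reward and opening credit. Hence

$$
W\le4K(K+1)u_K/J\le u_K/4 .
$$

If the top epoch is interrupted, then (6) shows that $f$ has decreased by at least $u_K/2$.

*Completed phases.* Suppose the top epoch returns at the point $x$. Put $\Delta=f(x)-f_*$, $w=x_*-x$ and $\lambda=1/(2N+4)$. Let $y$ consist of the positive and negative parts of $\lambda w$. The argument of $f$ in $\Psi_K(y)$ equals

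$$
(1-2\lambda)\Big(x+\frac{\zeta_K\bar p_K}{1-2\lambda}\Big)+2\lambda\Big(x+\frac w2+\frac{\zeta_K|w|}2\Big).
$$

The variable $\zeta_K/(1-2\lambda)$ has mean zero and lies within $2\nu_K$ of $z_K$. By Lemma 4.2 and (7), the mean of $f$ at the first point is at most $f(x)+10u_K$. Since $|\zeta_K|\le\theta$, Lemma 2.1 bounds the mean at the second point by $(f(x)+f_*)/2$. Combining these bounds with Lemmas 4.1 and 4.4 and with (7),

$$
f(x)-(A^3+1)u_K-\lambda R_K\|w\|\le\Psi_K(y)\le f(x)+10u_K-\lambda\Delta .
$$

Strong convexity gives $R_K\|w\|\le\Delta/2+R_K^2/\mu$. Because $J^K\ge Q^{q/2}$,

$$
R_K^2/\mu=4(K+4)\,J^{K+4}\,\delta\cdot QJ^{-2K/q}\le u_K .
$$

It follows that $\Delta\le A^4u_K$.

*Outer loop.* Maintain an upper bound $\Gamma$ on $f(x)-f_*$. Initially take $\Gamma=\|\nabla f(x_0)\|^2/(2\mu)\le Q(f(x_0)-f_*)$, and stop if this is zero. Run phases with $\delta$ chosen so that $u_K=\Gamma/(2A^4)$. At most $4A^4$ of them can be interrupted. When a phase completes, halve $\Gamma$.

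After $\lceil\log_2(Q/\varepsilon)\rceil$ halvings the required accuracy is reached. Each halving costs at most

$$
A^{18}J^K=O\big(Q^{q/2+c_q/K}\big)
$$

queries, where $c_q$ depends only on $q$. Choose $q$ close to $\gamma$, and then choose $K$ large. ∎

The standard proximal reduction (see, for example, [17]) transfers the improvement to nonconvex losses.

**Theorem 4.2 (Weakly convex losses).** Let $f$ be $C^2$ with $f(x_0)-\inf f\le\Delta$, and let $0<\lambda\le L$. Suppose that, at every point, $\nabla^2f\preceq LI$ and $\nabla^2f+\lambda I$ is $\kappa$-diagonal. Then a point with $\|\nabla f(x)\|\le\varepsilon$ can be found with linear memory and

$$
O_{\kappa,\eta}\Big((L/\lambda)^{\gamma/2+\eta}\,\big(1+\lambda\Delta/\varepsilon^2\big)\Big)
$$

first-order queries.

*Proof.* The function $g=f+\lambda\|\cdot-x_t\|^2$ satisfies Assumptions 2.1 and 2.2 with constants $\lambda$ and $L+2\lambda$. Apply Theorem 4.1 to $g$ from $x_t$, with $\eta/2$ in place of $\eta$ and relative accuracy $\lambda/(4L+8\lambda)$. The output $x_{t+1}$ satisfies $\|\nabla g(x_{t+1})\|^2\le\lambda(g(x_t)-g(x_{t+1}))$. Consequently,

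$$
\|\nabla f(x_{t+1})\|^2\le2\|\nabla g(x_{t+1})\|^2+8\lambda^2\|x_{t+1}-x_t\|^2\le8\lambda\big(f(x_t)-f(x_{t+1})\big).
$$

Sum over $t$. ∎

**Remark 4.1.** The exponent in Theorem 4.1 is exact, but a subpolynomial gap remains between the upper and lower bounds. The constants are large and the oracle is exact, so Algorithm 1 is not proposed as a practical optimizer. We do not claim that any particular PINN loss satisfies Assumption 2.2.

## 5 Conclusion

If a single known diagonal preconditioner has condition number $\kappa$ everywhere, then $O(\sqrt\kappa)$ gradients halve the optimality gap. If such a preconditioner exists only point by point, the worst-case cost is $Q^{\gamma/2+o(1)}$. Lightweight adaptation can therefore always gain a power of $Q$ over Nesterov's method, however fast the curvature varies. No method can remove the remaining power, even with exact Hessians and unlimited memory. The corresponding exponents for Kronecker-factored geometry and for stochastic gradients are natural next questions.
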